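\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Safe Vehicle Following on a Ring Road: Exact Settling in Linear Time With Synchronous Sampling and No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a crowded ring road, vehicles that keep a time headway $h$ approach uniform flow slowly: with a fixed linear controller, $n$ vehicles need a time of order at least $n^2$ to halve the longest wave. In this paper, we design a controller for third-order vehicles that reaches the equilibrium exactly, at every density below the jam density, within time $nh^2/(h-\tau)+C$. Here $\tau$ is the sampling period and $C$ does not depend on $n$ or on the initial state. The vehicles sample synchronously, measure the spacing and speed of their predecessor exactly, and remember these measurements. They do not communicate, and they know neither $n$ nor the length of the road. From an explicit set of initial states, which includes every safely spaced state of rest, the controller keeps a time gap $h$ and obeys prescribed limits on speed, acceleration, and jerk at all times. Its error bounds do not grow upstream of a platoon. We also show that no controller that keeps this time gap, even a centralized one, can settle from a standing queue before time $(n-1)h$. The leading term of our bound is therefore optimal up to a factor that tends to one with the sampling period. The design extends to unequal headways that are multiples of $\tau$.
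\end{abstract}

\section{Introduction}

Stop-and-go waves waste time and fuel, and they arise even where there is no bottleneck \cite{sugiyama}. Automated vehicles can remove them \cite{stern}. The value of doing so depends on how long it takes, since a guarantee of eventual convergence says little if the transient outlasts the rush hour. The single-lane ring road is the simplest setting in which this time can be studied together with safety and limited space.

Pooladsanj, Savla, and Ioannou \cite{psi} studied $n$ identical third-order vehicles on a ring, each switching between cruising and following at a constant time headway. Their main theorem identifies a critical number $n_c$. If $n<n_c$, the speeds tend to the free flow speed and many spacing patterns are possible. If $n\ge n_c$, the vehicles tend to equal spacings and a lower speed. The convergence is asymptotic, the safe spacing is a regulation target that may be violated in transients, and the acceleration limits are obtained up to decaying terms.

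Several other designs enforce constraints at all times. For second-order vehicles, Karafyllis, Theodosis, and Papageorgiou \cite{ktp1} prove collision avoidance, bounded speed and acceleration, string stability, and, under a sector condition, global exponential stability on a ring. Their bidirectional controller \cite{ktp2} is globally stabilizing at both low and high density. Its exponential rate at high density is of order $1-\cos(2\pi/n)$. For open roads, Theodosis, Samii, and Bekiaris-Liberis \cite{tsb} give a safe and string stable law for heterogeneous vehicles, whose third-order version uses the acceleration of the predecessor. Trakas, Bechlioulis, and Berger \cite{tbb} treat input constraints. To our knowledge, none of these works gives finite-time settling on a ring, or a time scale below $n^2$ at high density. The latter is out of reach of any fixed linear time headway controller (Remark \ref{rem:linear}).

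Our design starts instead from Newell's rule \cite{newell}, in which a vehicle repeats the trajectory of its predecessor with a delay. That rule underlies the controllers of \cite{zhou}, which use the predecessor's history. It also underlies the version in \cite{he} of jam-absorption driving \cite{nishi}, where a vehicle slows early to avoid a jam. Farhi \cite{farhi} analyzes related first-order ring models with min-plus algebra and monotone maps, using a speed cap that is computed from the density. Similar questions arise in distributed computing. Memoryless sensors on an oriented ring can be spaced exactly if they know the final spacing, and approximately otherwise \cite{fps}. Memory and additional knowledge reduce the time for coverage of a line from essentially quadratic to essentially linear \cite{lo}, and stored histories give finite-time consensus on fixed graphs \cite{sh}. These last three works have no vehicle dynamics or headway constraints.

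In this paper, we let each vehicle follow the \emph{greatest convex minorant} of its predecessor's planned trajectory, with Newell's delay. The minorant removes any advance that a later slowdown has shown to be premature. It never falls below a straight line that lies under the recorded trajectory. It therefore preserves the equilibrium motion, although no vehicle knows the equilibrium speed. We show that the times at which the vehicles agree with this motion form intervals that grow from each vehicle to the next, until they cover all times. The plan is smoothed by finite impulse response filters, a standard device in trajectory generation \cite{bm}. Each follower undoes the smoothing of its predecessor, so the filter delay is paid once rather than $n$ times.

Our contributions are the following.
\begin{enumerate}
\item For the vehicle model and the equilibria of \cite[Theorem 1]{psi}, we replace asymptotic convergence by exact settling in a time linear in $n$. We allow unequal headways and give the final configuration at low density in closed form. The new controller needs synchronous sampling, exact measurements, and memory, but no messages.
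\item From an explicit set of initial states, we prove that the safety, speed, acceleration, and jerk constraints hold at all times.
\item Among controllers that keep the same time gap, we show that communication and coordination can improve the worst-case settling time of identical vehicles by at most a factor $h/(h-\tau)+O(1/n)$.
\end{enumerate}

Section \ref{sec:problem} gives the model and the objectives. Section \ref{sec:main} presents the controller, the main theorem, and the effect of measurement errors. Section \ref{sec:coord} bounds what a coordinator could achieve. Section \ref{sec:examples} contains two examples and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{Basic Notations}

There are $n\ge2$ vehicles of length $L$ on a ring of perimeter $P$. Vehicle $i$ has position $x_i$, speed $v_i$, and acceleration $a_i$, and it follows vehicle $i+1$ at spacing $y_i=x_{i+1}-x_i-L$. Its time headway is $h_i>0$ and its standstill distance is $S_i>0$. Indices range over $\mathbb Z$, with $x_{i+n}=x_i+P$ and with $n$-periodic parameters. As in \cite{psi}, the subscripts $e$ and $l$ denote an ego vehicle and its predecessor. Let $V_f$ be the free flow speed, and put
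\[
\ell_i=L+S_i,\qquad \Lambda=\sum_{i=1}^n\ell_i,\qquad H=\sum_{i=1}^n h_i,\qquad
v^*=\min\Big\{V_f,\frac{P-\Lambda}{H}\Big\}.
\]
We assume $P>\Lambda$. The density is \emph{low} if $P>\Lambda+HV_f$ and \emph{high} otherwise. For identical vehicles, with $h_i=h$ and $S_i=S$, these are the cases $n<n_c$ and $n\ge n_c$, where $n_c=P/(hV_f+S+L)$.

In an \emph{equilibrium}, all vehicles travel at the constant speed $v^*$. The spacings satisfy $y_i\ge S_i+h_iV_f$ at low density and $y_i=S_i+h_iv^*$ at high density.

\subsection{Vehicle Model and Measurements}

After feedback linearization of the engine and drag dynamics, the model of \cite{psi} is
\begin{equation}\label{eq:model}
\dot x_e=v_e,\qquad \dot v_e=a_e,\qquad \dot a_e=u_e .
\end{equation}
We make two standing assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item All vehicles sample at the times $k\tau$, $k=0,1,\dots$, and $h_i=m_i\tau$ with integers $m_i\ge2$.
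\item At these times the ego vehicle measures $x_e,v_e,a_e,y_e$, and $v_l$ exactly, whatever the spacing. It receives no other information.
\end{enumerate}
For identical vehicles, $\tau=h/m$ is allowed for any integer $m\ge 2$. We write $x[k]=x(k\tau)$, and similarly for other signals. Set $M=H/\tau$, $m_{\min}=\min_i m_i$, and $h_{\min}=m_{\min}\tau$.

\subsection{Control Objectives}

Fix $a_{\min}<0<a_{\max}$ and a jerk limit $J>0$, and let $A=\min\{a_{\max},-a_{\min}\}$. We seek the following properties.
\begin{enumerate}
\item \textbf{Safety}: for all $t\ge0$,
\begin{align}
x_i(t+h_i)&\le x_{i+1}(t)-\ell_i,\label{eq:gap}\\
y_i(t)&\ge S_i+(h_i-\tau)v_i(t).\label{eq:cth}
\end{align}
The first inequality is a time gap of $h_i$. The second is the constant time headway rule, less one sampling period.
\item \textbf{Speed limit and comfort}: for all $t\ge0$,
\begin{equation}\label{eq:comfort}
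0\le v_i\le V_f,\qquad |a_i|\le A,\qquad |u_i|\le J .
\end{equation}
\item \textbf{String stability}: the bounds on the errors caused by a leader do not grow upstream.
\item \textbf{Settling}: an equilibrium is reached exactly, and as early as possible.
\end{enumerate}

\section{Settling on a Ring Road Without Coordination}\label{sec:main}

\subsection{Controller and Main Result}

All vehicles use the same filter. Let
\[
N_1=\Big\lfloor\frac{V_f}{A\tau}\Big\rfloor+1,\qquad N_2=\Big\lfloor\frac{2A}{J\tau}\Big\rfloor+1 .
\]
Choose positive, strictly decreasing weights $\alpha_0,\dots,\alpha_{N_1-1}$ and $\beta_0,\dots,\beta_{N_2-1}$, each with sum one, such that
\begin{equation}\label{eq:weights}
\alpha_0\le\frac{A\tau}{V_f},\qquad \beta_0\le\frac{J\tau}{2A}.
\end{equation}
Uniform weights satisfy \eqref{eq:weights} strictly, so a slight tilt of them will do. Extend both sequences by zero, let $\kappa=\alpha*\beta$ be their convolution, and put
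\[
T_s=(N_1+N_2)\tau,\qquad \mu=\tau\Big(1+\sum_j j\kappa_j\Big)\le T_s .
\]

Each vehicle keeps a \emph{planned position} $z_e[k]$, initialized by
\begin{equation}\label{eq:init}
z_e[k]=x_e(0)+v_e(0)(k\tau+\mu),\qquad k\le0 .
\end{equation}
It has a memory length $W$, which is an integer or $\infty$, and it uses the window $I_e[k]=[\max\{1-m_e,\,k-W\},\,k]$. At each time $k\tau\ge0$ it performs three operations.

\begin{enumerate}
\item \textbf{Reconstruction}: The predecessor's position is $x_l=x_e+y_e+L$. For $k\le0$, its plan is obtained from \eqref{eq:init}. For $k\ge1$, the value $z_l[k]$ is found by solving
\begin{equation}\label{eq:decode}
\sum_{j\ge0}\kappa_jz_l[k-j]=2x_l[k-1]-x_l[k]+\frac{\tau}{3}\big(2v_l[k-1]+7v_l[k]\big).
\end{equation}

\item \textbf{Planning}: With $g_e[k]=z_l[k]-z_e[k]-\ell_e$, set
\begin{equation}\label{eq:plan}
z_e[k+1]=\min\Big\{z_e[k]+\tau V_f,\;\; z_e[k]+\frac{g_e[k]}{m_e},\;\; \check z_l[k]-\ell_e\Big\},
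\end{equation}
where
\begin{equation}\label{eq:minorant}
\check z_l[k]=\min\big\{\theta z_l[s]+(1-\theta)z_l[s'] :\ s,s'\in I_e[k]\cap\mathbb Z,\ \theta\in[0,1],\ \theta s+(1-\theta)s'=k+1-m_e\big\}.
\end{equation}

\item \textbf{Tracking}: On $[k\tau,(k+1)\tau)$, apply the constant jerk
\begin{equation}\label{eq:track}
u_e=\frac1{\tau^3}\Big(\sum_{j\ge0}\kappa_jz_e[k+1-j]-x_e[k]-2\tau v_e[k]-\frac{11}{6}\tau^2a_e[k]\Big).
\end{equation}
\end{enumerate}

The first two terms of \eqref{eq:plan} are the speed limit and the time headway rule. In the third, $\check z_l[k]$ is the value at $k+1-m_e$ of the greatest convex minorant of $z_l$ on the window. Newell's rule would use $z_l[k+1-m_e]$ in its place. The controller is invariant under translation, so the vehicles need no common origin. With $W=\infty$ it involves neither $n$ nor $P$.

We call $r_i[k]=(z_i[k+1]-z_i[k])/\tau$ the \emph{planned speed}. An initial state is \emph{admissible} if, for all $i$,
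\begin{equation}\label{eq:adm}
a_i(0)=0,\qquad 0\le v_i(0)\le V_f,\qquad
y_i(0)\ge S_i+h_iv_i(0)+(T_s+h_i)\,|v_{i+1}(0)-v_i(0)| .
\end{equation}
This includes every state of rest with $y_i\ge S_i$. More generally, it includes every state with zero accelerations, a common speed $\bar v\in[0,V_f]$, and $y_i\ge S_i+h_i\bar v$. Finally, define
\begin{equation}\label{eq:T}
K=\Big\lceil\frac{m_{\min}M}{m_{\min}-1}\Big\rceil,\qquad
T^*=K\tau+T_s\ \le\ \frac{h_{\min}}{h_{\min}-\tau}\,H+\frac{V_f}{A}+\frac{2A}{J}+3\tau .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $2M\le W\le\infty$ and $0\le v_i(0)\le V_f$ for all $i$. The controller \eqref{eq:init}--\eqref{eq:track} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item From every admissible initial state, \eqref{eq:gap}--\eqref{eq:comfort} hold for all $t\ge0$.

\item Consider an open platoon that starts with $v_i=\bar v$, $a_i=0$, and $y_i=S_i+h_i\bar v$. Let its leader, vehicle $n$, use \eqref{eq:init} and \eqref{eq:track} with arbitrary planned speeds in $[0,V_f]$. Let $R_i$ be the smallest closed interval containing $\bar v$ and all $r_i[k]$, and let $|R_i|$ be its length. Then, for all $i<n$ and $t\ge0$,
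\[
R_i\subseteq R_{i+1},\qquad v_i(t)\in R_i,\qquad \frac{y_i(t)-S_i}{h_i}\in R_{i+1},\qquad |a_i(t)|\le\frac{A}{V_f}|R_i| .
\]

\item At low density, for arbitrary initial spacings and accelerations, the ring is in equilibrium at speed $V_f$ for all $t\ge H+T_s$, with
\begin{equation}\label{eq:free}
x_i(t)=V_f(t-\mu)+\min_{i\le j<i+n}\Big\{x_j(0)+\mu v_j(0)-\sum_{q=i}^{j-1}(\ell_q+h_qV_f)\Big\}.
\end{equation}

\item At high density, for arbitrary initial spacings and accelerations,
\[
v_i(t)=\frac{P-\Lambda}{H},\qquad y_i(t)=S_i+h_i\frac{P-\Lambda}{H}\qquad\text{for all $i$ and all } t\ge T^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}
For identical vehicles, the final speed is $\min\{V_f,(P/n-S-L)/h\}$. The flow therefore lies on the triangular fundamental diagram of \cite{psi}, and fast settling costs no capacity. At low density, \eqref{eq:free} says which of the infinitely many equilibria is selected.
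\end{remark}

\begin{remark}\label{rem:linear}
A standard computation explains the time scale $n^2$. Suppose identical vehicles use a linear following law whose speed transfer function $G$ does not depend on $n$, is analytic at $0$, and satisfies $G(s)=1-hs+O(s^2)$. The following mode of \cite{psi}, with its limiting gains, is of this form. The longest wave on the ring has an exponent $s$ with $G(s)=e^{-2\pi\mathrm i/n}$. By the inverse function theorem, there is a root $s=2\pi\mathrm i/(nh)+O(n^{-2})$. Its real part is $O(n^{-2})$, so halving this wave takes a time of order at least $n^2$.
\end{remark}

\begin{remark}
Part (ii) holds for disturbances of any amplitude, but it differs from the linear attenuation statement of \cite{psi}. It shows that the planned speed ranges, and with them the \emph{bounds} on the physical errors, are nested. We do not claim that each physical peak is smaller than that of the predecessor.
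\end{remark}

\subsection{Measurement Errors}

With finite memory, small measurement errors cause proportionally small deviations, and these do not accumulate over time.

\begin{theorem}\label{thm:noise}
Under the hypotheses of Theorem \ref{thm:main}, let $W<\infty$, and allow errors of size at most $\varepsilon$ in all measurements of $y_e$ and $\tau v_l$. There is a constant $\Gamma$, depending only on $\kappa$ and $\max_i m_i$, with the following property. For each $t\ge T^*+W\tau$ there are equilibrium spacings $y_i^*$ such that
\[
|y_i(t)-y_i^*|\le\Gamma W\varepsilon,\qquad \tau|v_i(t)-v^*|\le\Gamma W\varepsilon\qquad\text{for all } i .
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:noise}.
\end{proof}

\begin{remark}
Choosing a finite $W$ requires only an upper bound on $H$. The constant $\Gamma$ can be large, because \eqref{eq:decode} inverts a smoothing filter. Theorem \ref{thm:noise} does not assert \eqref{eq:gap}--\eqref{eq:comfort} in the presence of errors.
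\end{remark}

\section{Limits of Communication and Coordination}\label{sec:coord}

We now compare the controller with arbitrary motions, such as those chosen by a coordinator that knows the whole state. In this section a \emph{motion} is any family of continuously differentiable trajectories on the ring with $0\le v_i\le V_f$. No limits on acceleration or jerk are imposed. The \emph{standing queue} is the state of rest with $y_i=S_i$ for $i=1,\dots,n-1$. It is admissible at every density.

\begin{theorem}\label{thm:lower}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Every motion that starts from the standing queue and satisfies \eqref{eq:gap} has $v_1(t)=0$ for $0\le t\le H-h_n$.

\item Suppose a motion starts from the standing queue and satisfies $y_i\ge S_i+h'v_i$ for some $h'>0$, in place of \eqref{eq:gap}. Then, for every $\eta\in(0,1)$,
\[
v_1(t)\le\frac{V_f}{\eta}\,e^{-\eta^2(n-2)/2}\qquad\text{for } 0\le t\le(1-\eta)(n-2)h' .
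\]

\item Let $x$ be the motion of Theorem \ref{thm:main} from an admissible state of rest. Let $\tilde x$ be any motion from the same state that satisfies \eqref{eq:gap} and whose speeds and spacings converge to those of an equilibrium. Then $\limsup_{t\to\infty}(\tilde x_i(t)-x_i(t))\le\mu v^*$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Take identical vehicles and $\tau=h/m$. Let $T_{\rm opt}$ be the infimum, over all controllers that satisfy \eqref{eq:gap}--\eqref{eq:comfort}, of the worst settling time from admissible states. Since $v^*>0$, Theorems \ref{thm:main} and \ref{thm:lower} give
\[
(n-1)h\ \le\ T_{\rm opt}\ \le\ T^*\ \le\ \frac{m}{m-1}\,nh+\frac{V_f}{A}+\frac{2A}{J}+3\tau .
\]
By part (ii), at a fixed density the lower bound remains $(1-o(1))nh$ if safety is defined by $y_i\ge S+hv_i$. By part (iii), the distance that a vehicle gives up by hanging back is bounded independently of $n$.
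\end{remark}

\section{Numerical Examples}\label{sec:examples}

The numbers in this section are evaluated directly from the formulas above.

\subsection{A Ring With Two Vehicles}

Let $n=2$, $\tau=1$, $h_i=2$, $V_f=2$, $P-\Lambda=4$, and $W=\infty$. The density is high and $v^*=1$. From the standing queue, \eqref{eq:plan} gives the following planned displacements.
\[
\begin{array}{c|cccccccc}
k&0&1&2&3&4&5&6&7\\ \hline
z_2[k]-z_2[0]&\mathbf 0&2&3&7/2&\mathbf 4&31/6&\mathbf 6&\mathbf 7\\
z_1[k]-z_1[0]&0&0&\mathbf 0&3/2&7/3&\mathbf 3&\mathbf 4&\mathbf 5
\end{array}
\]
The bold entries lie on the final equilibrium lines, which are $k$ and $k-2$. The contact of vehicle $2$ at $k=0$ passes to vehicle $1$ at $k=2$ and returns at $k=4$. The chord between the two contacts of vehicle $2$ then places vehicle $1$ on its line at $k=5$, one step before Newell's delay alone would. The proof of Theorem \ref{thm:main}(iv) follows this pattern.

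\subsection{Highway Parameters}

Take $h=1.5$ s, $V_f=29$ m/s, and $A=0.1g$, as in \cite{psi}, together with $J=2$ m/s$^3$ and $\tau=0.1$ s. Then $T^*\le1.61n+31$ seconds. For $n=100$, the ring is in equilibrium after at most $192$ s, while the lower bound is $148.5$ s.

For comparison, vehicles that keep $y_i=S+hv_i$ exactly obey $h\dot v_i=v_{i+1}-v_i$. Their longest wave needs $h/(1-\cos(2\pi/n))\approx760$ s to shrink by a single factor $e$.

With these parameters, \eqref{eq:adm} is conservative for unequal initial speeds. It asks for about $32$ m of extra spacing per m/s of speed difference.

\section{Conclusion}\label{sec:conclusion}

We showed that vehicles with synchronous sampling, exact local measurements, and memory can reach the equilibrium of a ring road exactly, without communicating and without knowing the density. For a small sampling period and many vehicles, the settling time is close to the time a kinematic wave needs to pass once through all of them. No controller that keeps the time gap can do substantially better in the worst case. From admissible initial states, the safety and comfort constraints hold throughout. It remains open whether the same can be achieved with asynchronous sampling, with a limited sensing range, or with memory that does not grow with $n$.

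\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first relate the motion to the plan and bound the planned speeds from below. We then prove the four parts in order.

\subsection{The Motion Is an Average of the Plan}

For a solution of \eqref{eq:model} whose jerk is a constant $u[k]$ on each sampling interval, put
\[
p[k]=x[k]+\tau v[k]+\tfrac13\tau^2a[k].
\]
Taylor's formula for cubics gives
\begin{align}
p[k+1]&=x[k]+2\tau v[k]+\tfrac{11}{6}\tau^2a[k]+\tau^3u[k],\label{eq:id1}\\
p[k+1]&=2x[k]-x[k+1]+\tfrac13\tau\big(2v[k]+7v[k+1]\big),\label{eq:id2}\\
p[k]&=x[k+1]-\tfrac16\tau^2a[k+1]=x[k+2]-\tau v[k+2]+\tfrac13\tau^2a[k+2].\label{eq:id3}
\end{align}
Let $\bar p_i=\kappa*z_i$. By \eqref{eq:track} and \eqref{eq:id1}, $p_i[k]=\bar p_i[k]$ for all $k\ge1$. By \eqref{eq:id2}, the right side of \eqref{eq:decode} is therefore $\bar p_l[k]$. Since $\kappa_0>0$, induction on $k$ shows that the reconstruction returns the true plan of the predecessor.

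Extend $z_i$ and $\bar p_i$ to real arguments by linear interpolation, and put $Z_i(t)=z_i[t/\tau]$. Define
\begin{equation}\label{eq:avg}
X_i(t)=\int_0^1\!\!\int_0^1\bar p_i[t/\tau-s-s']\,ds\,ds'=\int Z_i(t-\sigma)\,d\nu(\sigma).
\end{equation}
Here $\nu$ is a probability measure on $[0,T_s]$ with mean $\mu$, and it is the same for all vehicles. The function $X_i$ is $C^2$ and is cubic on each sampling interval. Dropping the index $i$, we have
\begin{equation}\label{eq:spline}
X(k\tau)=\frac{\bar p[k]+4\bar p[k-1]+\bar p[k-2]}6,\quad
\dot X(k\tau)=\frac{\bar p[k]-\bar p[k-2]}{2\tau},\quad
\ddot X(k\tau)=\frac{\bar p[k]-2\bar p[k-1]+\bar p[k-2]}{\tau^2}.
\end{equation}
Hence the quantity $p[k]$ of the trajectory $X_i$ equals $\bar p_i[k]$, and that of $x_i-X_i$ vanishes for $k\ge1$. By \eqref{eq:id3}, the values $p[k-2],p[k-1],p[k]$ determine the state at step $k$. So the state of $x_i-X_i$ is zero at every step $k\ge3$, and
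\begin{equation}\label{eq:xX}
x_i(t)=X_i(t)\qquad\text{for } t\ge3\tau .
\end{equation}
By \eqref{eq:init}, $X_i(t)=x_i(0)+v_i(0)t$ for $t\le0$. If $a_i(0)=0$, the two states therefore agree at $t=0$. Then \eqref{eq:id1} shows inductively that the jerks agree, so \eqref{eq:xX} holds for all $t\ge0$.

Taking $s=s'$ in \eqref{eq:minorant} gives Newell's inequality, which we use repeatedly:
\begin{equation}\label{eq:newell}
z_e[s+m_e]\le z_l[s]-\ell_e\qquad\text{for all integers } s\ge1-m_e .
\end{equation}

\subsection{A Lower Bound on the Planned Speed}

Consider a pair $e,l$ that satisfies \eqref{eq:adm}, and write $m,h,\ell,g$ for $m_e,h_e,\ell_e,g_e$. Put $E_0=y_e(0)-S_e-hv_e(0)$ and $\Delta=v_l(0)-v_e(0)$. For $-T_s\le t\le0$ we have $|t+\mu|\le T_s$. Thus \eqref{eq:init} and \eqref{eq:adm} give, for these $t$,
\begin{align}
Z_l(t-h)-Z_e(t)-\ell&=E_0+\Delta(t+\mu-h)\ge0,\label{eq:past1}\\
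Z_l(t)-Z_e(t)-\ell-hv_e(0)&=E_0+\Delta(t+\mu)\ge0.\label{eq:past2}
\end{align}

\emph{Claim. Let $k\ge0$ and $w\le\min\{v_e(0),v_l(0)\}$. If $r_l[s]\ge w$ for all $s<k$, then $r_e[k]\ge w$.}

We use induction on $k$ and show that each term of \eqref{eq:plan} is at least $z_e[k]+\tau w$. This is clear for the first term.

Let $k=0$. By \eqref{eq:past2}, $g[0]/m\ge\tau v_e(0)$. Since $1-m$ is the left end of the window, $\check z_l[0]=z_l[1-m]=Z_l(-h)+\tau v_l(0)$. By \eqref{eq:past1}, $\check z_l[0]-\ell\ge z_e[0]+\tau v_l(0)$.

Let $k\ge1$. From \eqref{eq:plan} we have $g[k-1]\ge hr_e[k-1]$. Therefore
\[
g[k]=g[k-1]+\tau\big(r_l[k-1]-r_e[k-1]\big)\ge(h-\tau)r_e[k-1]+\tau r_l[k-1]\ge hw,
\]
which settles the second term. Since $z_e[k]\le\check z_l[k-1]-\ell$, for the third term it suffices to prove
\begin{equation}\label{eq:incr}
\check z_l[k]\ge\check z_l[k-1]+\tau w .
\end{equation}
Subtracting $w\tau s$ from $z_l[s]$ reduces \eqref{eq:incr} to the case $w=0$, in which $z_l$ is nondecreasing up to step $k$. Define an affine map $\lambda$ as follows. If $I_e[k]$ is the translate of $I_e[k-1]$ by one, let $\lambda(s)=s-1$. Otherwise both windows begin at $1-m$, and we let $\lambda(s)=s-(s+m-1)/k$. In both cases $\lambda$ maps $I_e[k]$ into $I_e[k-1]$, satisfies $\lambda(s)\le s$ there, and has $\lambda(k+1-m)=k-m$.

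Let $\varphi$ be the greatest convex minorant of $z_l$ on $I_e[k-1]$. Then $\varphi\circ\lambda$ is convex on $I_e[k]$, and $\varphi(\lambda(s))\le z_l[\lambda(s)]\le z_l[s]$. Hence $\check z_l[k]\ge\varphi(k-m)=\check z_l[k-1]$. This proves \eqref{eq:incr} and the claim.

\subsection{Part (i)}

Apply the claim with $w=0$ to all vehicles, by induction on $k$. Together with the first term of \eqref{eq:plan}, it gives $0\le r_i[k]\le V_f$ for all $i$ and $k$. By \eqref{eq:avg}, $0\le v_i\le V_f$.

Next, suppose that all planned speeds of a vehicle lie in an interval of length $\rho$. Let $(\nabla\kappa)_j=\kappa_j-\kappa_{j-1}$. By \eqref{eq:spline},
\[
a[k]=\frac1\tau\sum_j(\nabla\kappa)_j\,r[k-1-j],\qquad
u[k]=\frac1{\tau^2}\sum_j(\nabla^2\kappa)_j\,r[k-j].
\]
The coefficients in each sum add up to zero, so we may subtract the midpoint of the interval from $r$. As the weights decrease, $\|\nabla\alpha\|_1=2\alpha_0$ and $\|\nabla\beta\|_1=2\beta_0$. Thus $\|\nabla\kappa\|_1\le2\alpha_0$ and $\|\nabla^2\kappa\|_1\le4\alpha_0\beta_0$. The acceleration is linear between samples, so \eqref{eq:weights} gives
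\begin{equation}\label{eq:aj}
|a(t)|\le\frac{\alpha_0\rho}{\tau}\le\frac{A\rho}{V_f},\qquad
|u(t)|\le\frac{2\alpha_0\beta_0\rho}{\tau^2}\le\frac{J\rho}{V_f}.
\end{equation}
Taking $\rho=V_f$ completes the proof of \eqref{eq:comfort}.

By \eqref{eq:newell}, \eqref{eq:past1}, and linear interpolation, $Z_e(t)\le Z_l(t-h)-\ell$ for all $t\ge-T_s$. Averaging with $\nu$ gives \eqref{eq:gap}.

For $k\ge0$ and $k\tau<t<(k+1)\tau$, nonnegativity of the planned speeds gives
\[
Z_l(t)-Z_e(t)-\ell\ge g[k]-\tau r_e[k]\ge(h-\tau)r_e[k]=(h-\tau)\dot Z_e(t).
\]
By \eqref{eq:past2}, the inequality between the outer terms also holds on $(-T_s,0)$. Averaging gives \eqref{eq:cth}.

\subsection{Part (ii)}

We proceed upstream from the leader. Suppose $R_l=[w_-,w_+]\subseteq[0,V_f]$. The pair $e,l$ satisfies \eqref{eq:adm}, so the claim gives $r_e[k]\ge w_-$. Hence $g[k]\ge hr_e[k]\ge hw_-$.

We show by induction that $g[k]\le hw_+$. For $k\le0$ we have $g[k]=h\bar v$. For $k\ge0$, consider which term attains the minimum in \eqref{eq:plan}.
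\begin{itemize}
\item If it is the first, then $r_e[k]=V_f\ge r_l[k]$, so $g[k+1]\le g[k]$.
\item If it is the second, then $g[k+1]=(1-1/m)g[k]+\tau r_l[k]\le hw_+$.
\item If it is the third, we use that $s\mapsto z_l[k]-w_+\tau(k-s)$ is an affine minorant of $z_l$ on the window. Thus $\check z_l[k]\ge z_l[k]-(m-1)\tau w_+$, and $g[k+1]=z_l[k+1]-\check z_l[k]\le hw_+$.
\end{itemize}
It follows that $w_-\le r_e[k]\le g[k]/h\le w_+$ for all $k$, so $R_e\subseteq R_l$. By \eqref{eq:avg}, $v_e$ is an average of values of $r_e$, and $y_e-S_e$ is an average of values of $g$. The acceleration bound is \eqref{eq:aj}.

\subsection{Part (iii)}

For this part and the next, choose numbers $b_i$ with $b_{i+1}-b_i=\ell_i+h_iv^*$, and set
\[
\xi_i[k]=z_i[k]-b_i-v^*k\tau .
\]
Taking a convex minorant commutes with adding an affine function. Hence \eqref{eq:plan} and \eqref{eq:newell} become
\begin{gather}
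\xi_i[k+1]=\min\Big\{\xi_i[k]+\tau(V_f-v^*),\ \ \Big(1-\frac1{m_i}\Big)\xi_i[k]+\frac{\xi_{i+1}[k]}{m_i},\ \ \check\xi_{i+1}[k]\Big\},\qquad k\ge0,\label{eq:xi}\\
\xi_i[s+m_i]\le\xi_{i+1}[s],\qquad s\ge1-m_i,\label{eq:xinewell}
\end{gather}
where $\check\xi_{i+1}$ is defined from $\xi_{i+1}$ as in \eqref{eq:minorant}.

At low density, $v^*=V_f$ and $\xi_{i+n}-\xi_i=P-\Lambda-HV_f>0$. So $c_i=\min_{j\ge i}\xi_j[0]$ is attained at some $j<i+n$, and $c_i\le c_{i+1}$. Each $\xi_i$ is nonincreasing in $k$, by \eqref{eq:xi} and because $v_i(0)\le V_f$. In particular, $\xi_i[k]\ge c_i$ for $k\le0$. If these bounds hold for all vehicles up to step $k$, then each term of \eqref{eq:xi} is at least $c_i$. They therefore hold for all $k$.

For the minimizing $j$, iterating \eqref{eq:xinewell} gives $\xi_i[m_i+\dots+m_{j-1}]\le\xi_j[0]=c_i$. By monotonicity, $\xi_i[k]=c_i$ for all $k\ge M$. Now \eqref{eq:avg} and \eqref{eq:xX} give $x_i(t)=b_i+c_i+V_f(t-\mu)$ for $t\ge H+T_s$, which is \eqref{eq:free}. The spacings are $S_i+h_iV_f+c_{i+1}-c_i\ge S_i+h_iV_f$, so this is an equilibrium.

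\subsection{Part (iv)}

At high density, $\xi_{i+n}=\xi_i$. Add a common constant to the $b_i$ so that
\[
\min\{\xi_i[s]:\ i\in\mathbb Z,\ 1-m_{i-1}\le s\le0\}=0,
\]
and let the minimum be attained at the integer pair $(j,s_0)$. Since $v^*\le V_f$, induction in \eqref{eq:xi} gives
\begin{equation}\label{eq:pos}
\xi_i[s]\ge0\qquad\text{for all $i$ and all } s\ge1-m_{i-1}.
\end{equation}
We show that every $\xi_i$ vanishes from step $s_0+K$ on.

\emph{One zero travels around the ring.} For $d\ge1$, put $s_d=s_0+m_{j-1}+\dots+m_{j-d}$. Then $s_d\ge1$ for $d\ge1$, and $s_{d+n}=s_d+M$ for $d\ge 0$. By \eqref{eq:xinewell} and \eqref{eq:pos},
\begin{equation}\label{eq:char}
\xi_{j-d}[s_d]=0\qquad\text{for all } d\ge0 .
\end{equation}

\emph{After one lap, the zero widens into an interval.} We claim that, for all $d\ge0$,
\begin{equation}\label{eq:widen}
\xi_{j-d}[q]=0\quad\text{for all integers } q\in Q_d:=\big[\max\{s_d,\ s_0+M+d\},\ s_d+M\big].
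\end{equation}
For $d=0$ we have $Q_0=\{s_0+M\}$, and $\xi_j[s_0+M]=\xi_{j-n}[s_n]=0$ by \eqref{eq:char}.

Assume \eqref{eq:widen} for $d$. Let $i=j-d-1$, let $q\in Q_{d+1}$ be an integer, and put
\[
s'=\max\{s_0+M+d,\ q-m_i\}.
\]
From $s_{d+1}=s_d+m_i$, $q\in Q_{d+1}$, and $s_d\ge s_0+d$, we obtain
\[
s_d\le q-m_i\le s'\le q-1,\qquad s'\le s_d+M .
\]
Thus $s'\in Q_d$, and $\xi_{i+1}$ vanishes at both $s_d$ and $s'$. We have $q-1\ge0$ because $q\ge s_{d+1}$. Both points lie in the window $I_i[q-1]$, because $s_d\ge1-m_i$ and $q-1-s_d\le M+m_i-1\le W$. The point $q-m_i$ lies between them, so $\check\xi_{i+1}[q-1]\le0$. By \eqref{eq:xi} and \eqref{eq:pos}, $\xi_i[q]=0$. This proves \eqref{eq:widen}.

\emph{The intervals cover all late times.} Fix a vehicle $i$ and an integer $q\ge s_0+K$. Consider the indices $d\ge0$ with $j-d\equiv i\pmod n$. The corresponding values $s_d$ increase in steps of $M$, and the first is less than $s_0+M\le q$. So one of these indices satisfies $s_d\le q<s_d+M$. For this index, $q-s_0\ge s_d-s_0\ge d\,m_{\min}$, and hence
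\[
q-s_0-d\ \ge\ \Big(1-\frac1{m_{\min}}\Big)(q-s_0)\ \ge\ \Big(1-\frac1{m_{\min}}\Big)K\ \ge\ M .
\]
Therefore $q\in Q_d$ and $\xi_i[q]=0$.

Since $s_0\le0$, we conclude that $Z_i(t)=b_i+v^*t$ for $t\ge K\tau$. By \eqref{eq:avg} and \eqref{eq:xX},
\begin{equation}\label{eq:final}
x_i(t)=b_i+v^*(t-\mu)\qquad\text{for } t\ge T^*,
\end{equation}
which proves (iv). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

We first bound the reconstruction error, using the classical Enestr\"om--Kakeya argument. We have
\[
(1-\zeta)\sum_j\alpha_j\zeta^j=\alpha_0-\sum_{j=1}^{N_1}(\alpha_{j-1}-\alpha_j)\zeta^j .
\]
The differences $\alpha_{j-1}-\alpha_j$ are positive and add up to $\alpha_0$. In the closed unit disc, the right side therefore vanishes only at $\zeta=1$, where $\sum_j\alpha_j\zeta^j=1$. The same holds for $\beta$. So $\sum_j\kappa_j\zeta^j$ has no zero in the closed disc, and its reciprocal has absolutely summable Taylor coefficients.

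The right side of \eqref{eq:decode} has error at most $6\varepsilon$. The initial values \eqref{eq:init} that are actually used have errors at most $(1+N_1+N_2+m_e)\varepsilon$. Move the terms with $k-j\le0$ in \eqref{eq:decode} to the right side and invert the convolution. This shows that every reconstructed value has error at most $\Gamma_1\varepsilon$, where $\Gamma_1$ depends only on $\kappa$ and $\max_i m_i$. Each vehicle still tracks its own plan exactly, so \eqref{eq:xX} remains valid.

Fix $k_0\ge0$. Let $z^\circ$ agree with the actual plans up to step $k_0$ and follow the error-free recursion \eqref{eq:plan} afterwards. The right side of \eqref{eq:plan} is nondecreasing in all planned positions and commutes with adding a common constant to them. It is thus nonexpansive in the maximum norm, by the observation of Crandall and Tartar \cite{ct} that is also used in \cite{farhi}. By induction,
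\begin{equation}\label{eq:drift}
|z_i[k]-z_i^\circ[k]|\le(k-k_0)\Gamma_1\varepsilon\qquad\text{for } k\ge k_0 .
\end{equation}

We claim that $z^\circ$ is an equilibrium motion from step $k_0+W+K$ on. Define $\xi^\circ$ from $z^\circ$ as before, and note that all windows at steps $k\ge k_0+W$ lie in $[k_0,\infty)$.

At low density, each $\xi_i^\circ$ is nonincreasing on $[k_0,\infty)$. The proof of part (iii) then applies with $c_i=\min_{j\ge i}\xi^\circ_j[k_0+W]$. It gives $\xi_i^\circ[k]=c_i$ for $k\ge k_0+W+M$, and $M\le K$.

At high density, normalize the $b_i$ so that the minimum of $\xi_i^\circ[s]$ over all $i$ and $k_0\le s\le k_0+W$ is zero, attained at $(j,s_0)$. Then $\xi_i^\circ[s]\ge0$ for all $s\ge k_0$. The three steps in the proof of part (iv) use only this inequality and the recursion at steps $k\ge s_0$. They give $\xi_i^\circ[q]=0$ for $q\ge s_0+K$. This proves the claim.

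Given $t\ge T^*+W\tau$, put $N=N_1+N_2$ and $k_0=\lfloor t/\tau\rfloor-N-W-K\ge0$. On $[t-T_s,t]$, the interpolant of $z^\circ$ is an equilibrium motion. Since $K\le2M\le W$, \eqref{eq:drift} bounds the differences at all nodes involved by
\[
D=(W+K+N+1)\Gamma_1\varepsilon\le(N+3)\Gamma_1W\varepsilon .
\]
The planned spacings therefore differ by at most $2D$, and the planned speeds by at most $2D/\tau$. Averaging with $\nu$ proves the theorem with $\Gamma=2(N+3)\Gamma_1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{enumerate}[label=(\roman*)]
\item Iterating \eqref{eq:gap} gives
\[
x_1(h_1+\dots+h_{n-1})\le x_n(0)-(\ell_1+\dots+\ell_{n-1})=x_1(0).
\]
Since $v_1\ge0$, vehicle $1$ does not move before time $H-h_n$.

\item Let $f_i(t)=x_i(t)-x_i(0)\ge0$ and $\gamma=\eta/h'$. The constraint reads $h'\dot f_i\le f_{i+1}-f_i$ for $1\le i<n$. Also $f_n\le V_ft\le(V_f/\gamma)e^{\gamma t}$. If $f_{i+1}\le Be^{\gamma t}$, then $f_i\le Be^{\gamma t}/(1+\eta)$ by scalar comparison. Hence
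\[
v_1(t)\le\frac{f_2(t)}{h'}\le\frac{V_f}{\eta}\,(1+\eta)^{-(n-2)}e^{\eta t/h'} .
\]
The statement follows from $\log(1+\eta)\ge\eta-\eta^2/2$.

\item At low density, \eqref{eq:gap} and the speed limit give, for $i\le j<i+n$ and $t\ge H$,
\[
\tilde x_i(t)\le x_j(0)+V_ft-\sum_{q=i}^{j-1}(\ell_q+h_qV_f).
\]
By \eqref{eq:free}, the minimum of the right side over $j$ equals $x_i(t)+\mu V_f$ for $t\ge H+T_s$.

At high density, the vehicles start from rest, so $\xi_i[s]=x_i(0)-b_i-v^*s\tau$ for $s\le0$. The minimum in the proof of Theorem \ref{thm:main}(iv) is then attained at $s_0=0$, and $x_j(0)=b_j$. Applying \eqref{eq:gap} once around the ring gives
\[
\tilde x_j(t+H)\le\tilde x_j(t)+P-\Lambda=\tilde x_j(t)+v^*H .
\]
Thus $\tilde x_j(qH)\le b_j+v^*qH$ for all integers $q\ge0$. As the speeds converge to $v^*$, it follows that $\tilde x_j(t)\le b_j+v^*t+o(1)$. As the spacings converge, $\tilde x_i-\tilde x_j\to b_i-b_j$. Comparison with \eqref{eq:final} finishes the proof. \hfill$\blacksquare$
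\end{enumerate}

\begin{thebibliography}{99}

\bibitem{sugiyama} Y. Sugiyama \emph{et al.}, ``Traffic jams without bottlenecks---experimental evidence for the physical mechanism of the formation of a jam,'' \emph{New Journal of Physics}, vol. 10, 033001, 2008.

\bibitem{stern} R. E. Stern \emph{et al.}, ``Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments,'' \emph{Transportation Research Part C}, vol. 89, pp. 205--221, 2018.

\bibitem{psi} M. Pooladsanj, K. Savla, and P. A. Ioannou, ``Vehicle following on a ring road under safety constraints: Role of connectivity and coordination,'' arXiv:2103.14142, 2021.

\bibitem{ktp1} I. Karafyllis, D. Theodosis, and M. Papageorgiou, ``Nonlinear adaptive cruise control of vehicular platoons,'' arXiv:2007.07054, 2020.

\bibitem{ktp2} I. Karafyllis, D. Theodosis, and M. Papageorgiou, ``Nonlinear cruise controllers with bidirectional sensing for a string of vehicles,'' arXiv:2501.08227, 2025.

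\bibitem{tsb} D. Theodosis, A. Samii, and N. Bekiaris-Liberis, ``A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees,'' arXiv:2607.24228, 2026.

\bibitem{tbb} P. S. Trakas, C. P. Bechlioulis, and T. Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

\bibitem{newell} G. F. Newell, ``A simplified car-following theory: A lower order model,'' \emph{Transportation Research Part B}, vol. 36, pp. 195--205, 2002.

\bibitem{zhou} H. Zhou, A. Zhou, T. Li, D. Chen, S. Peeta, and J. Laval, ``Congestion-mitigating MPC design for adaptive cruise control based on Newell's car following model: History outperforms prediction,'' \emph{Transportation Research Part C}, vol. 142, 2022.

\bibitem{he} Z. He, L. Zheng, L. Song, and N. Zhu, ``A jam-absorption driving strategy for mitigating traffic oscillations,'' \emph{IEEE Transactions on Intelligent Transportation Systems}, vol. 18, 2017.

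\bibitem{nishi} R. Nishi, A. Tomoeda, K. Shimura, and K. Nishinari, ``Theory of jam-absorption driving,'' \emph{Transportation Research Part B}, vol. 50, pp. 116--129, 2013.

\bibitem{farhi} N. Farhi, ``Speed caps and damping against stop-and-go waves on a ring road: A min-plus algebra approach,'' arXiv:2612.34432, 2026.

\bibitem{fps} P. Flocchini, G. Prencipe, and N. Santoro, ``Self-deployment of mobile sensors on a ring,'' \emph{Theoretical Computer Science}, vol. 402, pp. 67--80, 2008.

\bibitem{lo} N. E. Leonard and A. Olshevsky, ``Nonuniform coverage control on the line,'' arXiv:1104.0457, 2011.

\bibitem{sh} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. American Control Conference}, 2007.

\bibitem{bm} L. Biagiotti and C. Melchiorri, ``FIR filters for online trajectory planning with time- and frequency-domain specifications,'' \emph{Control Engineering Practice}, vol. 20, 2012.

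\bibitem{ct} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proceedings of the American Mathematical Society}, vol. 78, pp. 385--390, 1980.

\end{thebibliography}

\end{document}
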